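\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[square,sort&compress,numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newcommand{\pvec}{\mathbf{p}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Kmax}{K_{\max}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Lead}{\mathrm{Lead}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\title{\textbf{No Regret Against Unknown Attacker Types:\\
A Short Proof by Swapping Two Coins}}
\author{Claude}
\date{Autonomous unpublished manuscript}

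\begin{document}
\maketitle

\begin{abstract}
A defender in a repeated Stackelberg security game faces attackers of at
most $\Kmax$ types. It knows neither the types nor $\Kmax$, and sees each
attacker's type after the attack. Ahmad, Ishita, Singh and Nath proved that
regret $O(n\Kmax\sqrt{T\log(n\Kmax)})$ is achievable with $n$ targets and
$T$ rounds. We give an elementary proof, under the same hypotheses, of the
stronger bound $4\sqrt{\Kmax T}$. Our defender uses sampled fictitious
play: it records each attacker if a fair coin comes up heads, and optimizes
against the record. Its regret is controlled by the correlation between a
coin and the play that follows it. The coins of rounds with the same type
can be swapped without changing the record, so at the $j$-th appearance of
a type this correlation is at most $1/\sqrt j$. The proof uses no expert
algorithm, no geometry of best responses, no restarts and no learning rate.
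\end{abstract}

\section{Introduction}
\label{sec:intro}

A Stackelberg security game (SSG) models a defender who must guard $n$
targets with too few resources, and whose randomized deployment is visible
to the attacker. In the repeated version of \citet{balcan2015}, an
adversary chooses the attacker of each round from a known set $K$ of
\emph{types}. The defender's \emph{regret} is its shortfall against the
best single deployment for the whole sequence.

\citet{ahmad2026} remove the assumption that $K$ is known. Their main
theorem (Theorem~1 there) says that the game remains learnable if the type
is observed after each round: without being told $K$ or the bound
$\Kmax\ge|K|$, the defender can guarantee
\begin{equation}
\Regret(T)\;=\;O\bigl(n\Kmax\sqrt{T\log(n\Kmax)}\bigr).
\label{eq:source}
\end{equation}
Their proof has several layers. It divides the deployments into
best-response regions, approximates the vertices of these regions and
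counts them, all following \citet{balcan2015}. It runs an anytime expert
algorithm on the approximate vertices. Finally, since each new type changes
the regions, it restarts the learner and adds up the regret over the
resulting epochs. This suggests a question:
\begin{center}
\emph{Is there a direct argument, in which a new type is handled like any
other?}
\end{center}

\subsection{Our contributions}
\label{sec:contrib}

We give such an argument. It uses only two facts about the game: payoffs
are bounded, and rounds with the same type have the same payoff function.

\begin{itemize}[leftmargin=1.1em,labelsep=0.4em]
\item \emph{A proof from first principles} (\Cref{sec:main}). The defender
keeps a random half of the past attackers and optimizes against them. The
analysis consists of a telescoping sum, a swap of two coins and the
Cauchy--Schwarz inequality. The algorithm and the telescoping sum are known
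\citep{li2018}. Our contribution is the swap, which replaces the technical
part of the earlier analyses (\Cref{tab:routes}).

\item \emph{A stronger conclusion} (\Cref{thm:main}). The regret is at most
$4\sqrt{|K'|T}$, where $K'$ is the set of types that appear. This implies
\eqref{eq:source} and its instance-adaptive form
\citep[Corollary~1]{ahmad2026}. It also shows that the extra factor
$\sqrt{\Kmax}$ over the known-type rate, whose necessity \citet{ahmad2026}
leave open, can be avoided.
\end{itemize}

Part of the simplification is the choice of defender: \citet{ahmad2026}
attain \eqref{eq:source} with a different algorithm,
\textsc{Grow-Catalog}. For completeness, \Cref{app:gc} verifies the bound
for that algorithm as well, along the known lines. The main proof does not
use the appendix.

\begin{table}[!ht]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{2.7cm}
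>{\raggedright\arraybackslash}p{2.7cm}
>{\raggedright\arraybackslash}p{3.1cm}
>{\raggedright\arraybackslash}p{6.5cm}@{}}
\toprule
Result & Setting & Regret & What the proof rests on\\
\midrule
\citet{ahmad2026} & unknown types & $\tilde O(n\Kmax\sqrt T)$ &
approximating and counting vertices; an anytime expert bound; restarts\\
\citet{daskalakis2016} & known types & $O(\sqrt{|K|T})$ &
fake samples of every type; a bound on their bias, balanced against a
stability bound\\
\citet{li2018} & $m$ actions & $O(m^2\sqrt{T\log\log T})$ &
pairwise leader changes; the Littlewood--Offord theorem at several scales\\
\citet{dewasurendra2026} & proper losses, $k$ outcomes seen & $4\sqrt{kT}$ &
nonsmooth integration by parts on the simplex; a boundary limit; total
variation between Dirichlet laws\\
\midrule
\textbf{\Cref{thm:main}} & unknown types & $4\sqrt{|K'|T}$ &
a telescoping sum; a swap of two fair coins\\
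\bottomrule
\end{tabular}
\caption{The closest guarantees and the tools behind them. $\tilde O$
suppresses logarithms.}
\label{tab:routes}
\end{table}

\subsection{Related work}
\label{sec:related}

Optimizing against a randomly perturbed history goes back to
\citet{hannan1957}, and the telescoping step below is the standard
``be the leader'' inequality \citep{kalai2005}.
\citet[Appendix~F.2]{daskalakis2016} applied this method to security games
with known types, where it already avoids the vertices and the dependence
on $n$. They add a geometric number of fake attacks of each type, which
requires the list of types and a choice of scale. Their learner could be
restarted at each new type. Our perturbation instead deletes real attacks.
It needs no list and has no scale, and it leaves no bias to bound, because
in expectation it halves the total payoff of every deployment.

Our algorithm is the single-stream version of \emph{sampled fictitious
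play} with Bernoulli sampling, due to \citet{li2018}; related schemes appear
in \citep{gilliland2006,vanerven2014}. Applying be the leader to the sampled
rounds and taking expectations is also how their analysis begins (see the
proof of their Theorem~4.1). They go on to bound the probability that one
action overtakes another, and so their bound grows with the number of
actions. Our defender has a continuum of actions, and we use the repetition
of types instead.

The closest bound is that of \citet{dewasurendra2026}, in the line of work
on forecasting for all bounded proper losses at once
\citep{kleinberg2023,luo2024}. There a forecast drawn from the Dirichlet
distribution of the observed counts has regret at most $4\sqrt{kT}$, where
$k$ outcomes appear. Best-responding to a forecast defines a proper loss,
so when best responses exist that theorem gives our rate too, and we do not
claim the rate as new. The accounting in our last step, which charges order
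$1/\sqrt j$ to the $j$-th appearance of an outcome, is also found there.
That proof rests on an integral identity for Dirichlet distributions, which
\citet{frongillo2026} also use, and on a comparison of neighboring
Dirichlet laws. Ours takes place on $\{-1,+1\}^T$, and the only
distributional computation in it is that a sum of $j$ fair signs has second
moment $j$. Averaging over exchangeable variables is a familiar device in
probability; we have not seen it used to analyze sampled fictitious play.

\section{Preliminaries}
\label{sec:model}

We use the model of \citet{balcan2015} and \citet{ahmad2026}.

\paragraph{Game primitives and payoffs.}
The defender chooses a \emph{coverage vector} $\pvec$ from a set $\cP$, the
convex hull of its feasible deployments in $\{0,1\}^n$. An attack on target
$i$ pays it $U_d(i,\pvec)=u_d^c(i)p_i+u_d^u(i)(1-p_i)$, where
$u_d^c(i),u_d^u(i)\in[-1,1]$.

\paragraph{Attacker types and best response.}
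A type $\alpha$ consists of utilities $U_\alpha(i,\pvec)$ of the same form
and an order for breaking ties. It attacks the target $b_\alpha(\pvec)$ of
highest utility. All that we need from a type is the function
\[
f_\alpha:\cP\to[-1,1],\qquad f_\alpha(\pvec)=U_d(b_\alpha(\pvec),\pvec),
\]
which the defender can evaluate once it has seen $\alpha$.

\paragraph{Repeated game and regret.}
An \emph{oblivious} adversary selects $a_1,\dots,a_T\in K$ before play
begins. In round $t$ the defender plays $\pvec_t\in\cP$ and earns
$f_t(\pvec_t)$, where $f_t$ abbreviates $f_{a_t}$. With the expectation
taken over the defender's coins,
\[
\Regret(T)\;=\;\sup_{\pvec\in\cP}\sum_{t=1}^T f_t(\pvec)
\;-\;\EE\sum_{t=1}^T f_t(\pvec_t).
\]

\section{Unknown Type Set and Full Information: A Short Proof}
\label{sec:main}

The setting is Problem~1 of \citet{ahmad2026}.

\begin{problem}[Unknown-$K$ repeated SSG]
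\label{prob:unknown}
The type set satisfies $|K|\le\Kmax$. The defender knows $\cP$, its own
payoffs and $T$, but not $K$ or $\Kmax$. After round $t$ it learns the type
$a_t$, utilities included.
\end{problem}

\paragraph{The algorithm.}
For a finite multiset $S$ of types let
$\Phi(S)=\sup_{\pvec\in\cP}\sum_{\alpha\in S}f_\alpha(\pvec)$, where the sum
counts multiplicities and $\Phi(\emptyset)=0$. The supremum need not be
attained, so we take a tolerance $\epsilon>0$ and fix a deterministic rule
that assigns to $S$ a \emph{leader} $\Lead(S)\in\cP$ with
\begin{equation}
\sum_{\alpha\in S}f_\alpha(\Lead(S))\;\ge\;\Phi(S)-\epsilon .
\label{eq:lead}
\end{equation}
The rule sees only the multiset $S$, and not the order in which its members
arrived. \Cref{alg:sfp} applies it only to types that have already been
observed.

\begin{algorithm}[!ht]
\caption{Sampled fictitious play \citep{li2018}, with approximate leaders.}
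\label{alg:sfp}
\begin{algorithmic}[1]
\small
\Require tolerance $\epsilon\in(0,1/T]$
\State $S_0\gets\emptyset$ \Comment{the record, a multiset of types}
\For{$t=1,\dots,T$}
  \State \textbf{Play} $\pvec_t\gets\Lead(S_{t-1})$
  \State \textbf{Observe} $a_t$ and toss an independent fair coin
         $\sigma_t\in\{-1,+1\}$
  \State $S_t\gets S_{t-1}$, with one copy of $a_t$ added if $\sigma_t=+1$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[half of the history suffices]
\label{thm:main}
In \Cref{prob:unknown}, fix any sequence $a_1,\dots,a_T\in K$. Let $K'$ be
the set of types in it, and let $N_\alpha$ be the number of rounds of type
$\alpha$. Then \Cref{alg:sfp} satisfies
\[
\Regret(T)\;\le\;4\sum_{\alpha\in K'}\sqrt{N_\alpha}
\;\le\;4\sqrt{|K'|\,T}.
\]
\end{theorem}

\begin{proof}
\emph{Idea.} Playing the next leader $\pvec_{t+1}$ in round $t$ would be
nearly optimal on the recorded rounds. The cost of playing $\pvec_t$
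instead is the correlation between $f_t(\pvec_{t+1})$ and the coin
$\sigma_t$. The record cannot tell this coin from the earlier coins of the
same type, so the correlation is small.

\emph{Telescoping.} Put $\pvec_{T+1}=\Lead(S_T)$, and note that
$(1+\sigma_t)/2$ is the indicator that round $t$ is recorded. By
\eqref{eq:lead} and the definition of $\Phi(S_{t-1})$,
\[
\Phi(S_t)\;\le\;\sum_{\alpha\in S_t}f_\alpha(\pvec_{t+1})+\epsilon
\;\le\;\Phi(S_{t-1})+\frac{1+\sigma_t}{2}\,f_t(\pvec_{t+1})+\epsilon .
\]
Sum over $t$ and use $\epsilon T\le1$. For every fixed $\pvec\in\cP$ this
gives
\begin{equation}
\sum_{t=1}^T(1+\sigma_t)f_t(\pvec)\;\le\;2\Phi(S_T)
\;\le\;\sum_{t=1}^T(1+\sigma_t)f_t(\pvec_{t+1})+2 .
\label{eq:btl}
\end{equation}
If $\sigma_t=-1$ then $\pvec_{t+1}=\pvec_t$. Hence, for both values of
$\sigma_t$,
\[
(1+\sigma_t)f_t(\pvec_{t+1})
\;=\;(1-\sigma_t)f_t(\pvec_t)+2\sigma_tf_t(\pvec_{t+1}).
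\]
Substitute this in \eqref{eq:btl} and take expectations. The coin
$\sigma_t$ has mean zero and is independent of $\pvec_t$, so the terms
$\sigma_tf_t(\pvec)$ and $\sigma_tf_t(\pvec_t)$ drop out. Taking the
supremum over $\pvec$ leaves
\begin{equation}
\Regret(T)\;\le\;2+2\sum_{t=1}^T\EE\bigl[\sigma_tf_t(\pvec_{t+1})\bigr].
\label{eq:corr}
\end{equation}

\emph{Swapping two coins.} Let $I_t=\{s\le t:a_s=a_t\}$ and $j_t=|I_t|$.
For $s\in I_t$, exchanging $\sigma_s$ with $\sigma_t$ preserves the
distribution of the coins. It also preserves the multiset $S_t$, and hence
$\pvec_{t+1}$. Therefore
$\EE[\sigma_tf_t(\pvec_{t+1})]=\EE[\sigma_sf_t(\pvec_{t+1})]$. Average over
$s\in I_t$, and apply the Cauchy--Schwarz inequality with $|f_t|\le1$:
\begin{equation}
\EE\bigl[\sigma_tf_t(\pvec_{t+1})\bigr]
=\frac1{j_t}\,\EE\Bigl[f_t(\pvec_{t+1})\sum_{s\in I_t}\sigma_s\Bigr]
\le\frac1{j_t}\sqrt{\EE\Bigl[\Bigl(\sum_{s\in I_t}\sigma_s\Bigr)^{2}\Bigr]}
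=\frac1{\sqrt{j_t}} .
\label{eq:swap}
\end{equation}

\emph{Adding up.} Over the rounds of type $\alpha$, the count $j_t$ takes
the values $1,\dots,N_\alpha$. Since
$\sum_{j=1}^{N}j^{-1/2}\le1+\int_1^Nx^{-1/2}\,dx=2\sqrt N-1$, the bounds
\eqref{eq:corr} and \eqref{eq:swap} give
\[
\Regret(T)\;\le\;2+\sum_{\alpha\in K'}\bigl(4\sqrt{N_\alpha}-2\bigr)
\;\le\;4\sum_{\alpha\in K'}\sqrt{N_\alpha}\;\le\;4\sqrt{|K'|\,T}.
\]
The last step is Cauchy--Schwarz with $\sum_\alpha N_\alpha=T$.
\end{proof}

The first attack of a new type is just the case $j_t=1$ of \eqref{eq:swap},
which is why there are no epochs. The guarantees of
\citet[Theorem~1 and Corollary~1]{ahmad2026} follow at once. As usual,
logarithms inside $O(\cdot)$ are read as being at least $1$.

\begin{corollary}[learnability with an unknown type set]
\label{cor:source}
In \Cref{prob:unknown}, a defender that uses neither $K$ nor $\Kmax$ has
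regret $O\bigl(n|K'|\sqrt{T\log(n|K'|)}\bigr)$ on every oblivious sequence.
In particular it satisfies \eqref{eq:source}.
\end{corollary}

\begin{proof}
Apply \Cref{thm:main}, and use $\sqrt{|K'|}\le n|K'|$ and $|K'|\le\Kmax$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conc}

Under full information, learning against an unknown set of attacker types
needs none of the structure of a security game. The proof of
\Cref{thm:main} works for any set $\cP$ and any functions
$f_\alpha:\cP\to[-1,1]$, and its bound has the same order as the known-type
bound of \citet{daskalakis2016}.

Like \eqref{eq:source}, the result concerns regret and not running time:
computing a leader is an offline Bayesian Stackelberg problem. The argument
also needs the defender to see the types it records, so it does not address
the partial-information theorems of \citet{ahmad2026}. It would be
interesting to know whether restarts can be avoided just as simply in their
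model of periodic reports.

\appendix

\section{The Bound for \textsc{Grow-Catalog}}
\label{app:gc}

This appendix covers the particular algorithm of \citet{ahmad2026}. It
condenses their epoch argument and the vertex argument of
\citet{balcan2015}, and we claim no new idea in it.

\textsc{Grow-Catalog} starts a fresh inner learner after each round in
which a new type appears. Its inner learner is defined as follows. Let $C$
be the set of types seen so far, and partition $\cP$ into \emph{regions}
according to the value of $(b_\alpha(\pvec))_{\alpha\in C}$. A region is cut
out of $\cP$ by weak or strict comparisons between utilities
$U_\alpha(i,\pvec)$ and $U_\alpha(i',\pvec)$. Its closure is the polytope
obtained by making all these comparisons weak. For each region and each
vertex of its closure, the expert set $\cE$ contains one point of the
region within $\ell_1$-distance $1/T$ of that vertex. The inner learner is
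any algorithm whose expected regret against $\cE$ after $L$ rounds is
$O(\sqrt{L\log|\cE|})$ for every $L$.

\begin{proposition}[the bound with restarts]
\textsc{Grow-Catalog} satisfies \eqref{eq:source}, both with this inner
learner and with \Cref{alg:sfp} in its place.
\end{proposition}

\begin{proof}
\emph{Epochs.} Let $k=|K'|\le\Kmax$. The $k$ first appearances cost at most
$2$ each. The other rounds form $k$ epochs, fixed in advance, with lengths
$L_i\ge0$ of total at most $T$. Suppose that the inner learner has regret
at most $g\sqrt L+2L/T$ against $\cP$ on any epoch of length $L$. Then
\[
\Regret(T)\;\le\;2k+2+g\sum_i\sqrt{L_i}\;\le\;2k+2+g\sqrt{kT}.
\]
So it suffices to have $g=O(n\sqrt{k\log(nk)})$. For \Cref{alg:sfp} with
$\epsilon=1/T$, \Cref{thm:main} gives $g=4\sqrt k$. It remains to treat the
expert learner.

\emph{The best expert.} On a region, the total payoff of $L$ rounds agrees
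with an affine function that is $2L$-Lipschitz in $\ell_1$. Over the
closure this function is largest at a vertex, and the expert attached to
that vertex earns at most $2L/T$ less. Hence the best expert is within
$2L/T$ of the supremum over $\cP$.

\emph{The number of experts.} There are at most $n^k$ regions. Let $v$ be a
vertex of the closure of one of them, and let $A$ be the affine hull of the
smallest face of $\cP$ containing $v$. The comparisons that are tight at
$v$, read as equations, determine $v$ within $A$; otherwise $v$ could move
in both directions along a line without leaving the closure. At most $n$ of
these equations suffice, and there are at most $kn^2$ to choose from. The
space $A$ is the affine hull of $n+1$ points of $\{0,1\}^n$, repetitions
allowed. Thus
\[
|\cE|\;\le\;n^k\,2^{n(n+1)}\,(kn^2+1)^n .
\]
So $\log|\cE|=O(n^2k\log(nk))$ in every epoch, which gives the required
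$g$.
\end{proof}

\end{document}
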